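# The Worst-Case Complexity of Minimum-Mean Cycle Selection for the Submodular Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** W. Cui and S. Fujishige showed that the primal algorithm for submodular flows terminates when it cancels lexicographically selected minimum-mean cycles. We determine how many iterations it needs. For a network with $n$ vertices and $m$ arcs, whose base polyhedron is nonconstant in $r$ coordinates, we prove the bound $2^r\,\mathrm{poly}(n,m)$, independently of all numerical data. We also construct sparse networks with $O(n)$-bit integer data on which the algorithm performs $2^{\Omega(n)}$ iterations, however ties are broken. Thus the algorithm is not polynomial, and its worst case on graphs without parallel arcs is $2^{\Theta(n)}$. When the same rule is applied to suitably rounded costs, it reaches an optimal flow after $\mathrm{poly}(n,m)/\delta$ cancellations of cycles whose means are within relative error $\delta$ of the minimum. The exponent of $1/\delta$ cannot be lowered.

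## 1. Introduction

A. V. Goldberg and R. E. Tarjan [5] proved that canceling minimum-mean cycles solves the minimum-cost flow problem in $O(nm^2\log n)$ iterations, and T. Radzik and Goldberg [8] sharpened this to $O(nm^2)$. W. Cui and S. Fujishige [1] carried the method over to the submodular flows of J. Edmonds and R. Giles [2]. Their main theorem says that, with a lexicographic choice among the minimum-mean cycles, the number of iterations is finite. Their proof allows polynomially many iterations for each possible cycle mean. This gives a pseudo-polynomial bound for integer costs and, by counting cycles, the bound $2^{O(n\log n)}$ for graphs without parallel arcs.

Later authors obtained better bounds by changing the selection rule. U. Zimmermann [13] gave a pseudo-polynomial minimum-ratio method, and C. Wallacher and Zimmermann [11] a polynomial method. S. Iwata, S. T. McCormick and M. Shigeno [6] gave strongly polynomial cycle canceling algorithms. McCormick, T. R. Ervolina and B. Zhou [7] reported that a parameter governing the general analysis of mean canceling is not polynomially bounded for submodular flows. To our knowledge, it has remained open whether the algorithm of [1] itself is polynomial.

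In the present paper we answer this question and replace finiteness by bounds which match up to a constant factor in the exponent. Let $r$ be the number of coordinates that are not constant on the base polyhedron.

1. The algorithm performs $O(2^r(r+1)^2m(m+n)n\log n)$ iterations for arbitrary real data (Theorem 4.1). For $r=0$ and a connected graph this is the bound of [5]. It remains polynomial for $r=O(\log n)$.
2. There are networks with $m<n$ on which it performs at least $2^{(n-10)/53}$ iterations, each with a unique minimum-mean cycle (Theorem 5.1 and Corollary 5.1). So no tie-breaking rule makes the method polynomial.
3. Rounding the costs gives an exact algorithm which cancels $\mathrm{poly}(n,m)/\delta$ cycles, each of minimum mean up to relative error $\delta$. The exponent of $1/\delta$ is optimal (Theorems 6.1 and 6.2).

All bounds count cancellations. The third result shows how closely a polynomial method can follow the minimum mean; we do not claim that it is faster than the algorithms of [6].

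## 2. Definitions and Preliminaries

Let $G=(V,A)$ be a directed graph with $n=|V|\ge2$ and $m=|A|\ge1$. Let $f$ be a submodular function on a distributive lattice $D\subseteq2^V$ with $\emptyset,V\in D$ and $f(\emptyset)=0$. Its *base polyhedron* is

$$B=\{b\in\mathbb R^V\mid b(X)\le f(X)\ (X\in D),\ b(V)=f(V)\}.$$

We are given capacities $\underline c,\bar c:A\to\mathbb R$ and costs $\gamma:A\to\mathbb R$. For $\Phi:A\to\mathbb R$, let $\partial\Phi(v)$ be the outflow minus the inflow at $v$. We call $\Phi$ a *submodular flow* if $\underline c\le\Phi\le\bar c$ and $\partial\Phi\in B$. The problem is to minimize $\sum_a\gamma(a)\Phi(a)$ over such flows.

Let $\chi_v$ be the unit vector of $v$. For $b\in B$ and $u\ne v$, the supremum of the numbers $d$ with $b+d(\chi_v-\chi_u)\in B$ is

$$\tilde c(b,u,v)=\min\{f(X)-b(X)\mid X\in D,\ v\in X,\ u\notin X\},\tag{2.1}$$

where $\min\emptyset=+\infty$. If it is positive, $(u,v)$ is an *exchange arc* for $b$. Only the $r$ vertices whose coordinates vary over $B$ can be ends of exchange arcs. A set $X\in D$ is *$b$-tight* if $b(X)=f(X)$. We use three standard facts [3].

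- **(B1)** A set $X\subseteq V$ is $b$-tight if and only if no exchange arc for $b$ enters $X$.
- **(B2)** If $(u,v)$ and $(v,z)$ are exchange arcs for $b$ and $u\ne z$, then so is $(u,z)$.
- **(B3)** A base $b$ maximizes $\sum_v w(v)b(v)$ over $B$ if and only if $w(u)\ge w(v)$ for all its exchange arcs $(u,v)$.

The *auxiliary network* $N_\Phi$ has two kinds of arcs. Its *flow arcs* are:

- each $a\in A$ with $\Phi(a)<\bar c(a)$, of cost $\gamma(a)$ and capacity $\bar c(a)-\Phi(a)$;
- the reverse $\bar a$ of each $a\in A$ with $\Phi(a)>\underline c(a)$, of cost $-\gamma(a)$ and capacity $\Phi(a)-\underline c(a)$.

Its other arcs are the exchange arcs for $\partial\Phi$, of cost zero and capacity (2.1). We write $\gamma_\Phi$ for these costs.

Cycles are directed and repeat no vertex. The *mean* of a cycle is its cost divided by its number of arcs. Let $\varepsilon(\Phi)$ be the least $\varepsilon\ge0$ such that every cycle of $N_\Phi$ has mean at least $-\varepsilon$. The flow $\Phi$ is optimal if and only if $\varepsilon(\Phi)=0$ [1, Theorem 2.1].

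To *cancel* a cycle is to send along its flow arcs the amount $d$ equal to the least capacity on the cycle. The arcs of the cycle with capacity $d$ are said to be *saturated*. Fix a bijection $\pi:V\to\{1,\dots,n\}$. The algorithm of [1] is the following.

**(PA)** Starting from a submodular flow, and as long as $\varepsilon(\Phi)>0$, cancel a cycle $Q$ chosen by this rule:

**(∗)** $Q$ has minimum mean, and for each arc $(u,v)$ of $Q$ we have $\pi(v)\le\pi(z)$ whenever an arc $(u,z)$ lies on a minimum-mean cycle.

**Theorem 2.1** [1, Section 3 and Theorem 4.3]. *If $\varepsilon(\Phi)>0$, a cycle satisfying (∗) exists, and canceling it gives a submodular flow. Algorithm (PA) terminates.*

## 3. Potentials and Minimum-mean Cycles

We work with two potentials, in the spirit of approximate weight splitting for matroids [9]. For $\varepsilon\ge0$, a pair of functions $p,w:V\to\mathbb R$ is an *$\varepsilon$-certificate* for $\Phi$ if

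$$\gamma_\Phi(a)+p(u)-p(v)\ge-\varepsilon\quad\text{for each flow arc }a=(u,v),\tag{3.1}$$

$$w(u)\ge w(v)\quad\text{for each exchange arc }(u,v),\tag{3.2}$$

$$|w(v)-p(v)|\le\varepsilon/2\quad\text{for each }v\in V.\tag{3.3}$$

For any arc $a=(u,v)$ we call $\gamma_\Phi(a)+p(u)-p(v)$ its *$p$-reduced cost*. By (3.2) and (3.3), exchange arcs also have $p$-reduced cost at least $-\varepsilon$. Summing over cycles gives $\varepsilon(\Phi)\le\varepsilon$. The pair $(0,0)$ is a certificate for all large $\varepsilon$.

**Lemma 3.1.** *Let $(p,w)$ be an $\varepsilon$-certificate for $\Phi$, and put $\varepsilon'=\varepsilon(\Phi)$. There is an $\varepsilon'$-certificate $(p',w')$ for $\Phi$ such that all entries of $p-p'$ and $w-w'$ lie in $[0,n(\varepsilon-\varepsilon')]$.*

Proof: Take a second copy $\hat v$ of each vertex $v$, and form a graph with the following arcs:

- each flow arc $a$, of length $\gamma_\Phi(a)+\varepsilon'$;
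- an arc $(\hat u,\hat v)$ of length $0$ for each exchange arc $(u,v)$;
- arcs $(v,\hat v)$ and $(\hat v,v)$ of length $\varepsilon'/2$ for each $v$.

An $\varepsilon'$-certificate is exactly a potential, $p'$ on $V$ and $w'$ on the copies, that makes all reduced lengths nonnegative.

This graph has no negative cycle. A cycle among the copies has length zero. In any other cycle, replace each stretch $u,\hat u,\dots,\hat v,v$ through the copies by the exchange arc $(u,v)$, which exists by (B2), or by nothing if $u=v$. We obtain a closed walk $W$ in $N_\Phi$, and the length of the cycle is at least $\gamma_\Phi(W)+\varepsilon'|W|\ge0$.

Reduce the lengths by $(p,w)$. Let $g(x)\le0$ be the least reduced length of a path ending at $x$, the empty path included. Then $(p,w)+g$ is an $\varepsilon'$-certificate. With $\varepsilon$ in place of $\varepsilon'$, all reduced lengths would be nonnegative. The coefficient of $\varepsilon'$ in the length of a simple path is half the number of its arc ends lying in $V$, which is at most $n$. Hence $g\ge-n(\varepsilon-\varepsilon')$. □

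Suppose now that $\varepsilon=\varepsilon(\Phi)>0$ and that $(p,w)$ is an $\varepsilon$-certificate. An arc of $N_\Phi$ is *critical* if its $p$-reduced cost is $-\varepsilon$. The minimum-mean cycles are precisely the cycles of critical arcs. Define the disjoint sets

$$V^+=\{v\mid w(v)-p(v)=\varepsilon/2\},\qquad V^-=\{v\mid w(v)-p(v)=-\varepsilon/2\}.$$

By (3.2) and (3.3), an exchange arc $(u,v)$ is critical if and only if

$$u\in V^+,\quad v\in V^-,\quad w(u)=w(v).\tag{3.4}$$

**Lemma 3.2.** *After an iteration of (PA), $(p,w)$ is still an $\varepsilon$-certificate.*

Proof: A new flow arc is the reverse of a critical arc, so its reduced cost is $+\varepsilon$. The boundary changes by $d\sum_i(\chi_{v_i}-\chi_{u_i})$, where $(u_i,v_i)$ are the exchange arcs of the canceled cycle. By (3.4) its $w$-weight does not change. So it remains a maximum-weight base, and (B3) gives (3.2). □

Let $\Phi_0,\Phi_1,\dots$ be the flows of a run of (PA). Write $\varepsilon_t=\varepsilon(\Phi_t)$ and $N_t=N_{\Phi_t}$, and let $Q_t$ be the cycle canceled in $N_t$. Applying Lemmas 3.2 and 3.1 alternately, we see that $\varepsilon_t$ is nonincreasing, as was shown in [1]. We also obtain $\varepsilon_t$-certificates $(p_t,w_t)$ with

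$$0\le p_s-p_t\le n(\varepsilon_s-\varepsilon_t),\qquad0\le w_s-w_t\le n(\varepsilon_s-\varepsilon_t)\qquad(s\le t).\tag{3.5}$$

The next lemma is essentially Lemma 4.2 of [1]. We prove it in a form that also covers parallel arcs in $N_t$.

**Lemma 3.3.** *Fix $\varepsilon>0$. Among the iterations with $\varepsilon_t=\varepsilon$, at most $m$ saturate a flow arc and at most $r^2+1$ do not.*

Proof: By (3.5), these iterations share one certificate $(p,w)$. At most one of $a,\bar a$ has reduced cost $-\varepsilon$, so a saturated flow arc does not reappear during them. This proves the first assertion.

Let $\lambda_t(x)$ be the least $\pi(z)$ over the exchange arcs $(x,z)$ lying on minimum-mean cycles of $N_t$, or $+\infty$ if there is none. Suppose $\varepsilon_t=\varepsilon_{t+1}=\varepsilon$. We show that $\lambda_t\le\lambda_{t+1}$, with strict inequality at some vertex if an exchange arc is saturated. Only $r$ vertices can have finite values, and each can increase at most $r$ times, so the second assertion follows.

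Put $b=\partial\Phi_t$ and $b'=\partial\Phi_{t+1}$, and let $(u_i,v_i)$ be the exchange arcs of $Q_t$. Their ends are distinct by (3.4), and $\lambda_t(u_i)=\pi(v_i)$ by (∗). Let $F$ be the graph consisting of the exchange arcs for $b$ and the reversed arcs $(v_i,u_i)$. The function $w$ is nonincreasing along paths of $F$.

Let $\mathrm{cl}(Z)$ be the set of vertices from which $Z$ is reachable in $F$. This set is $b$-tight by (B1), and it contains both or neither of $u_i,v_i$ for each $i$. Hence it is also $b'$-tight.

*Claim.* Let $x\in V^+$, $z\in V^-$, $w(x)=w(z)$ and $x\in\mathrm{cl}(z)$. Then $z$ is reachable from $x$ by critical arcs of $N_t$. If $x$ is also so reachable from $z$, then $\lambda_t(x)\le\pi(z)$.

To see this, take a path from $x$ to $z$ in $F$. The function $w$ is constant on it. By (B2) we can shorten the stretches between its reversed arcs to single exchange arcs

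$$(x,v_{i_1}),\ (u_{i_1},v_{i_2}),\ \dots,\ (u_{i_l},z),$$

or to the single arc $(x,z)$ if there is no reversed arc. These arcs are critical by (3.4). Joining each $v_{i_j}$ to $u_{i_j}$ along $Q_t$ gives a walk of critical arcs from $x$ to $z$. If the walk can be closed by critical arcs, all its arcs lie on minimum-mean cycles. Rule (∗) then gives $\lambda_t(x)\le\pi(v_{i_1})\le\dots\le\pi(v_{i_l})\le\pi(z)$. This proves the claim.

Every critical flow arc of $N_{t+1}$ is critical in $N_t$. Every critical exchange arc $(x,z)$ of $N_{t+1}$ satisfies the hypotheses of the claim, because $\mathrm{cl}(z)$ is $b'$-tight. So reachability by critical arcs in $N_{t+1}$ implies the same in $N_t$. The second part of the claim now gives $\lambda_t\le\lambda_{t+1}$.

Finally, suppose that $(u_1,v_1)$ is saturated. Put

$$X_1=\mathrm{cl}(v_1),\qquad X_0=\mathrm{cl}(\{v_i\mid i\ne1,\ v_i\in X_1\})\subseteq X_1.$$

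If $u_1\in X_0$, then $u_1\in\mathrm{cl}(v_i)$ and $u_i\in\mathrm{cl}(v_1)$ for some $i\ne1$. These four vertices have equal $w$-values and lie on $Q_t$. The claim gives $\pi(v_1)\le\pi(v_i)\le\pi(v_1)$, which is impossible. Thus $u_1\notin X_0$.

By (2.1) there is $Y\in D$ with $v_1\in Y$, $u_1\notin Y$ and $f(Y)-b(Y)=d$, where $d$ is the amount sent. Put $Y'=(Y\cup X_0)\cap X_1$. The function $f-b$ is nonnegative, submodular and zero on $X_0$ and $X_1$, so $f(Y')-b(Y')\le d$. The set $Y'$ contains $v_1$ but not $u_1$, and it contains both or neither of $u_i,v_i$ for $i\ne1$. Therefore $b'(Y')=b(Y')+d$, and $Y'$ is $b'$-tight. So $(u_1,v_1)$ is not an exchange arc for $b'$, and $\lambda_{t+1}(u_1)>\lambda_t(u_1)$. □

## 4. An Upper Bound on the Number of Iterations

We first show that the values $\varepsilon_t$ are confined to a few short intervals. This adapts the proximity arguments of É. Tardos [10] and of [4], [8].

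**Lemma 4.1.** *For every $p^*:V\to\mathbb R$ there is a set $\Theta$ of fewer than $m+n$ positive numbers with the following property. If $\varepsilon=\varepsilon(\Phi)>0$ and $\Phi$ has an $\varepsilon$-certificate $(p,w)$ with $0\le p-p^*\le4n\varepsilon$, then $\theta/(5n)\le\varepsilon\le n\theta$ for some $\theta\in\Theta$.*

Proof: Let $\Theta$ consist of the nonzero numbers $|\gamma(a)+p^*(u)-p^*(v)|$ for $a=(u,v)\in A$, together with the gaps between consecutive distinct values of $p^*$.

Some arc of a minimum-mean cycle has $p^*$-reduced cost $-\alpha\le-\varepsilon$. Its $p$-reduced cost is $-\varepsilon$, so $\alpha\le(4n+1)\varepsilon\le5n\varepsilon$. If it is a flow arc, take $\theta=\alpha$. If it is an exchange arc, then $\alpha$ is a sum of fewer than $n$ gaps, and we take the largest of them as $\theta$. In both cases $\varepsilon/n\le\theta\le5n\varepsilon$. □

A *phase* is a maximal sequence of iterations with the same value of $\lfloor\log_{1+1/n}\varepsilon_t\rfloor$.

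**Lemma 4.2.** *There are $O((m+n)n\log n)$ phases. Among the cycles canceled in one phase:*

*(1) no arc of $A$ is traversed in both directions;*

*(2) no vertex occurs both as the tail and as the head of an exchange arc.*

Proof: Let $p^*$ be the last potential $p_t$ of the run. By (3.5), Lemma 4.1 applies to every iteration. Each of its intervals has endpoint ratio $5n^2$ and therefore meets $O(n\log n)$ phases.

If $s\le t$ belong to one phase, then $n(\varepsilon_s-\varepsilon_t)<\varepsilon_t$. By (3.5), each quantity $p(u)-p(v)$ and $w(v)-p(v)$ changes by less than $\varepsilon_t$ between these iterations. A violation of (1) requires a change of $\varepsilon_s+\varepsilon_t$ in a quantity of the first kind. By (3.4), a violation of (2) requires a change of $(\varepsilon_s+\varepsilon_t)/2$ in one of the second kind. Both are impossible. □

Cut each phase after every iteration that saturates a flow arc, and call the resulting pieces *segments*. By Lemma 4.2(1), a phase has at most $m+1$ segments.

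**Lemma 4.3.** *In one segment, $\varepsilon_t$ takes at most $2^r$ values.*

Proof: Let $X_t$ be the set of ends of the exchange arcs of $Q_t$. There are at most $2^r$ possible sets. It suffices to show that $X_s=X_t$ implies $\varepsilon_s=\varepsilon_t$ for $s<t$ in one segment.

By Lemma 4.2(2), the exchange arcs of $Q_s$ and of $Q_t$ have the same set of tails and the same set of heads. Take the flow arcs of $Q_s$ together with the exchange arcs of $Q_t$. All of them belong to $N_t$, since no flow arc is saturated in iterations $s,\dots,t-1$. This collection has equal indegree and outdegree at every vertex, and it has the same cost and the same number of arcs as $Q_s$. It therefore splits into cycles of $N_t$, one of which has mean at most $-\varepsilon_s$. Hence $\varepsilon_t\ge\varepsilon_s$, and equality follows from monotonicity. □

By Lemmas 3.3 and 4.3, a segment has at most $2^r(r^2+1)+1$ iterations. Together with Lemma 4.2 this proves our first main result.

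**Theorem 4.1.** *For arbitrary real data and any initial submodular flow, (PA) terminates after*

$$O\big(2^r(r+1)^2\,m(m+n)\,n\log n\big)$$

*iterations.*

**Corollary 4.1.** *Suppose that $f$, the capacities and the initial flow are integral, and that $\bar c-\underline c\le U$. Then (PA) performs $O(Um(m+n)n\log n)$ iterations for arbitrary real costs.*

Proof: All flows remain integral, and each iteration changes some $\Phi(a)$ by at least one. Each $\Phi(a)$ is monotone within a phase, so a phase has at most $mU$ iterations. □

In particular, the number of iterations is polynomial in $n$ and $m$ for 0–1 submodular flows.

## 5. Networks Requiring Exponentially Many Iterations

Our construction is recursive, like N. Zadeh's bad networks for ordinary flows [12]. His examples repeat work by reversing flow. Here the flow on every arc only increases, and the base polyhedron supplies capacity that can be restored and used again.

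### 5.1. Tanks

A *tank* $j$ consists of two vertices $\mathrm{in}\,j$ and $\mathrm{out}\,j$, a volume $\tau_j>0$, and an initial content $\sigma_j\in\{0,\tau_j\}$. Given a vector $b$, its *content* is

$$z_j=\sigma_j-b(\mathrm{in}\,j)-b(\mathrm{out}\,j),$$

and its *room* is $\tau_j-z_j$. A *block* is a set $J$ of tanks. We require that $b$ sum to zero over the vertices of the block and that $0\le z_j\le\tau_j$ for $j\in J$.

These conditions define the base polyhedron of

$$f(X)=\min\{\sigma(X),(\tau-\sigma)(J\setminus X)\}=\min\{\tau(X),(\tau-\sigma)(J)\}-(\tau-\sigma)(X)$$

on the lattice of unions $X$ of tanks. The second expression shows that $f$ is submodular. Our polyhedron $B$ will be the product of such polyhedra for disjoint blocks, with $b(v)=0$ at all other vertices. Note that $0\in B$.

Exchange arcs stay inside blocks. The arc $(\mathrm{in}\,j,\mathrm{out}\,j)$ has infinite capacity and changes no content. For distinct tanks $j,l$ of a block, the capacity of $(\mathrm{in}\,j,\mathrm{out}\,l)$ is

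$$\min\{\text{room of }j,\ \text{content of }l\}.\tag{5.1}$$

Using this arc fills $j$ and drains $l$.

### 5.2. The recursive construction

Fix an integer $q\ge2$ and put

$$h=5q,\qquad T_i=h^i,\qquad M_i=(2h+5)^i.$$

Let $c(j)\in\{1,\dots,5\}$ be congruent to $j$ modulo 5. We define layered networks $H_i$ with first layer $x_i^1,\dots,x_i^5$ and last layer $y_i^1,\dots,y_i^5$.

The network $H_0$ has just these two layers. It has seven arcs of cost zero: $(x_0^c,y_0^c)$ for $c=1,\dots,5$, and $(x_0^4,y_0^2)$ and $(x_0^5,y_0^3)$.

For $i\ge1$, the network $H_i$ contains $H_{i-1}$, a left block $\{L_0,\dots,L_{h+1}\}$ and a right block $\{R_0,\dots,R_{h+1}\}$. Tanks numbered $1,\dots,h$ have volume $T_{i-1}$, and those numbered $0$ or $h+1$ have volume $T_i$. Initially $L_1,\dots,L_h,R_0,R_{h+1}$ are full and the other new tanks are empty. We add the following arcs, where $1\le j\le h$.

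| left arc | right arc | cost of each |
|---|---|---|
| $x_i^1\to\mathrm{in}\,L_{h+1}$ | $\mathrm{out}\,R_{h+1}\to y_i^1$ | $0$ |
| $x_i^2\to\mathrm{in}\,L_0$ | $\mathrm{out}\,R_0\to y_i^4$ | $0$ |
| $x_i^3\to\mathrm{in}\,L_j$ | $\mathrm{out}\,R_j\to y_i^5$ | $j$ |
| $\mathrm{out}\,L_0\to x_{i-1}^5$ | $y_{i-1}^3\to\mathrm{in}\,R_0$ | $0$ |
| $\mathrm{out}\,L_j\to x_{i-1}^{c(j)}$ | $y_{i-1}^{c(j)}\to\mathrm{in}\,R_j$ | $jM_i$ |
| $\mathrm{out}\,L_{h+1}\to x_{i-1}^4$ | $y_{i-1}^2\to\mathrm{in}\,R_{h+1}$ | $(h+1)M_i$ |

We also add four *bypasses*, each a path of three zero-cost arcs through two new vertices. They lead from $x_i^c$ to $x_{i-1}^c$ for $c=4,5$, and from $y_{i-1}^e$ to $y_i^e$ for $e=2,3$.

The layers of $H_i$ are, in order: the $x_i^c$, the left in-vertices, the left out-vertices, the layers of $H_{i-1}$, the right in-vertices, the right out-vertices, and the $y_i^c$. The bypass vertices are placed in the layers they cross. Thus $H_i$ has $6i+2$ layers, and each of its arcs advances one layer.

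A *forward path* is a path of arcs of $H_i$ and of currently available exchange arcs from in-vertices to out-vertices. Its *capacity* is the least capacity of its exchange arcs, or $+\infty$ if it has none.

**Lemma 5.1.** *For any contents of the tanks the following hold.*

*(1) Every forward path in $H_i$ has cost in $[0,M_{i+1})$.*

*(2) There is no forward path from $x_i^4$ to $y_i^3$, or from $x_i^5$ to $y_i^2$.*

*(3) There is exactly one forward path from $x_i^4$ to $y_i^2$, and exactly one from $x_i^5$ to $y_i^3$. Both have cost zero and contain no exchange arc.*

Proof: The assertions hold for $H_0$. For $i\ge1$ we have $M_i>h$, so the new arcs of a path cost at most $(h+2)M_i$ on each side. Its part in $H_{i-1}$ costs less than $M_i$. This gives (1). A path as in (2) or (3) must begin and end with a bypass, so these assertions follow by induction. □

For $c\in\{1,\dots,5\}$, *call $c$ of $H_i$* is the following procedure, which sends $T_i$ units in total. At each step, choose a cheapest forward path from $x_i^c$ to $y_i^c$. Send along it the smaller of its capacity and the amount still to be sent, and update the contents. The call is *regular* if at every step a cheapest path exists and is unique.

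Call 1 will do the recursive work. Calls 2 and 3 will restore the left block, and calls 4 and 5 the right block.

**Lemma 5.2.** *Starting from the initial contents, calls $1,2,3,4,5$ of $H_i$, performed in this order, are regular and restore the initial contents. Call 1 has at least $q^i$ steps.*

Proof: In $H_0$ each call is one step along one arc. Let $i\ge1$, and assume the lemma for $H_{i-1}$.

*Call 1.* We show that, for $j=1,\dots,h$ in turn, it performs call $c(j)$ of $H_{i-1}$, with each path extended by

$$x_i^1\to\mathrm{in}\,L_{h+1}\to\mathrm{out}\,L_j\to x_{i-1}^{c(j)}\quad\text{and}\quad y_{i-1}^{c(j)}\to\mathrm{in}\,R_j\to\mathrm{out}\,R_{h+1}\to y_i^1.\tag{5.2}$$

Suppose this has been so up to a moment at which $\rho>0$ units remain to be sent in the $j$th inner call. Then $L_0,\dots,L_{j-1}$ are empty, $L_j$ contains $\rho$, and $L_{j+1},\dots,L_h$ are full. The room of $L_{h+1}$ is $\rho+(h-j)T_{i-1}$, which is also the amount remaining in the outer call. The same statements hold in the right block with content and room interchanged.

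By (5.1), every forward path from $x_i^1$ to $y_i^1$ passes through some $\mathrm{out}\,L_l$ and some $\mathrm{in}\,R_{l'}$ with $l,l'\ge j$. Its cost is $(l+l')M_i$ plus an inner cost in $[0,M_i)$. The inner calls follow the order $1,\dots,5,1,\dots$, so by induction there is a unique cheapest inner path from $x_{i-1}^{c(j)}$ to $y_{i-1}^{c(j)}$. Its extension by (5.2) is therefore the unique cheapest outer path.

The two added exchange arcs have capacity $\rho$. So the amount sent is the smaller of $\rho$ and the capacity of the inner path, exactly as in the inner call. This proves the assertion.

Thus call 1 performs $q$ complete rounds of the five inner calls. It has at least $q\cdot q^{i-1}$ steps, and it leaves $H_{i-1}$ with its initial contents. Afterwards $L_{h+1}$ is full and all other left tanks are empty, while $R_{h+1}$ is empty and all other right tanks are full.

*Call 2.* From $\mathrm{in}\,L_0$ a forward path can go only to $\mathrm{out}\,L_0$ or $\mathrm{out}\,L_{h+1}$. To reach $y_i^2$ it must pass through $y_{i-1}^2$. By Lemma 5.1(2) this excludes $\mathrm{out}\,L_0$, and by Lemma 5.1(3) exactly one path remains. One step of $T_i$ units fills $L_0$ and empties $L_{h+1}$.

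*Call 3.* Suppose that $L_j$ has room, where $1\le j\le h$, and that $L_0$ is nonempty. By Lemma 5.1(3) there is exactly one forward path from $x_i^3$ to $y_i^3$ using $(\mathrm{in}\,L_j,\mathrm{out}\,L_0)$, and it costs $j$. Any path through $\mathrm{out}\,L_l$ with $l\ge1$ costs at least $M_i>h$. Hence the call fills $L_1,\dots,L_h$ in this order and empties $L_0$. The left block now has its initial contents.

*Call 4.* The path begins with the bypass to $x_{i-1}^4$ and ends with $\mathrm{out}\,R_0\to y_i^4$. It can reach $\mathrm{out}\,R_0$ only from $\mathrm{in}\,R_0$ or $\mathrm{in}\,R_{h+1}$. Lemma 5.1(2) excludes $\mathrm{in}\,R_0$, and Lemma 5.1(3) leaves exactly one path. One step fills $R_{h+1}$ and empties $R_0$.

*Call 5.* Suppose that $R_j$ is nonempty, where $1\le j\le h$, and that $R_0$ has room. There is exactly one forward path from $x_i^5$ to $y_i^5$ using $(\mathrm{in}\,R_0,\mathrm{out}\,R_j)$, and it costs $j$. Any path through $\mathrm{in}\,R_l$ with $l\ge1$ costs at least $M_i>h$. Hence the call empties $R_1,\dots,R_h$ in this order and fills $R_0$. The right block now has its initial contents.

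The paths of calls 2–5 use no exchange arc of $H_{i-1}$, so its contents are unchanged. □

### 5.3. The lower bound

**Theorem 5.1.** *For all integers $q\ge2$ and $k\ge1$ there is a network with $n=(20q+26)k+10$ vertices, fewer than $n$ arcs, no parallel arcs, and integer data, with the following properties.*

*(1) The base polyhedron is a product of base polyhedra on at most $10q+4$ vertices each.*

*(2) The largest absolute cost is $C=O(kq^2(10q+5)^k)$. All arc capacities and tank volumes are at most $(5q)^k\le C$.*

*(3) Started from the zero flow, (PA) performs at least $q^k$ iterations. In each of the first $q^k$ of them the minimum-mean cycle is unique.*

Proof: Let $\Lambda=6k+2$ be the number of layers of $H_k$, and let $\Gamma=O(h^2M_k)$ be the sum of its arc costs. Add a return arc $a^*=(y_k^1,x_k^1)$ of cost $-C$, where $C=(2\Lambda+2)\Gamma$. Give every arc lower capacity $0$ and upper capacity $T_k$. Each level adds $4h+26$ vertices and $4h+20$ arcs. This gives the stated size, and (1) and (2) are clear.

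Suppose that (PA) has so far followed call 1 of $H_k$, with each path closed by $a^*$, and that the call is unfinished. No arc carries more flow than $a^*$. So every arc of $G$ is present in $N_\Phi$, with capacity at least $T_k-\Phi(a^*)$, the amount still to be sent.

Apart from $a^*$ and its reverse, no arc of $N_\Phi$ advances more than one layer. Those which advance one layer are exactly the arcs allowed in forward paths. There are three kinds of cycles.

- A cycle formed by $a^*$ and a forward path has $\Lambda$ arcs. Its mean is at most $(\Gamma-C)/\Lambda=-(2+1/\Lambda)\Gamma$.
- Any other cycle containing $a^*$ but not its reverse has at least $\Lambda+1$ arcs. Its mean is at least $-(C+\Gamma)/(\Lambda+1)=-(2+1/(\Lambda+1))\Gamma$.
- Every remaining cycle has mean at least $-\Gamma$.

By Lemma 5.2, a cycle of the first kind exists and the cheapest one is unique. It is therefore the unique minimum-mean cycle. Canceling it is exactly the next step of call 1. By induction, (PA) performs all steps of this call, and there are at least $q^k$. □

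**Corollary 5.1.**

*(1) For infinitely many $n$ there is a network with $m<n$ and $O(n)$-bit integer data on which (PA) performs at least $2^{(n-10)/53}$ iterations, for every $\pi$. The worst-case number of iterations on $n$-vertex graphs without parallel arcs is $2^{\Theta(n)}$.*

*(2) For every fixed $\eta\in(0,1)$ there is an infinite family of the networks of Theorem 5.1 with $n=O(\log C)$ and $q^k\ge(2n^2C)^{1-\eta}$.*

Proof: For (1), take $q=4$, so that $n=106k+10$. Other values of $n$ are obtained by adding isolated vertices, and the upper bound is Theorem 4.1. For (2), fix $q$ with $q>(10q+5)^{1-\eta}$ and let $k$ be large. □

By (1), the factor $2^r$ in Theorem 4.1 cannot be replaced by $2^{o(r)}$ while the other factors remain polynomial. By (2), the factor $U$ in Corollary 4.1 likewise cannot be replaced by $U^{1-\eta}$.

## 6. Cycle Selection with Rounded Costs

The networks of Section 5 rely on the algorithm distinguishing cycles of almost equal mean. Cost rounding, a device familiar from [10] and [4], removes this difficulty. Fix $0<\delta\le1$. Call a negative cycle of $N_\Phi$ *$\delta$-accurate* if its mean is at most $-(1-\delta)\varepsilon(\Phi)$.

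**(RA)** Starting from a submodular flow, and as long as $\varepsilon(\Phi)>0$, perform the following *stage*.

1. Put $\varepsilon=\varepsilon(\Phi)$ and $\Delta=\delta\varepsilon/4$. Round each $\gamma(a)$ to a nearest multiple $\hat\gamma(a)$ of $\Delta$.
2. Run (PA) with the costs $\hat\gamma$ until $\hat\varepsilon(\Phi)\le\varepsilon/2$, where $\hat\varepsilon$ is the function $\varepsilon(\cdot)$ for these costs.

**Theorem 6.1.** *For arbitrary real data, (RA) finds an optimal submodular flow after*

$$O\big(\delta^{-1}n^2(m+r^2)(m+n)\log n\big)$$

*cancellations. Every canceled cycle is $\delta$-accurate for the original costs.*

Proof: Consider one stage. Rounding changes each cycle mean by at most $\Delta/2\le\varepsilon/8$. Hence $|\hat\varepsilon(\Psi)-\varepsilon(\Psi)|\le\Delta/2$ for every submodular flow $\Psi$.

If a cycle is canceled at $\Psi$, then $\hat\varepsilon(\Psi)>\varepsilon/2$. So $\varepsilon(\Psi)>3\varepsilon/8$, and $\Delta<\delta\varepsilon(\Psi)$. The original mean of the cycle is at most

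$$-\hat\varepsilon(\Psi)+\Delta/2\le-\varepsilon(\Psi)+\Delta<-(1-\delta)\varepsilon(\Psi).$$

Thus the cycle is $\delta$-accurate.

During the stage $\hat\varepsilon\le9\varepsilon/8$. Its positive values therefore have the form $g\Delta/\ell$ with integers $1\le\ell\le n$ and $1\le g\le9\ell/(2\delta)$. There are $O(n^2/\delta)$ such values. By Lemma 3.3, the stage has $O(\delta^{-1}n^2(m+r^2))$ iterations.

It remains to count the stages. Let $e_j$ be the value of $\varepsilon(\Phi)$ after $j$ stages. Then $e_{j+1}\le e_j/2+\Delta/2\le5e_j/8$, where $\Delta=\delta e_j/4$.

Take an $e_j$-certificate $(p^j,w^j)$ for the flow after $j$ stages. It is an $(e_j+\Delta/2)$-certificate for the rounded costs. Carry it through the next stage by Lemmas 3.1 and 3.2, ending with an $\hat e$-certificate for the rounded costs, where $\hat e$ is the final value of $\hat\varepsilon$. This is an $(\hat e+\Delta/2)$-certificate for the original costs. Lemma 3.1 turns it into an $e_{j+1}$-certificate $(p^{j+1},w^{j+1})$. Adding the changes, we obtain

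$$0\le p^j-p^{j+1}\le n(e_j+\Delta/2-\hat e)+n(\hat e+\Delta/2-e_{j+1})\le\tfrac54ne_j.$$

If $J$ stages are performed, then for all $j<J$,

$$0\le p^j-p^J\le\tfrac54\cdot\tfrac83\,ne_j\le4ne_j.$$

Lemma 4.1 with $p^*=p^J$ places $e_0,\dots,e_{J-1}$ in fewer than $m+n$ intervals of endpoint ratio $5n^2$. Since these numbers decrease geometrically, $J=O((m+n)\log n)$. The algorithm stops only when $\varepsilon(\Phi)=0$, so its output is optimal. □

Finally, the linear dependence on $1/\delta$ cannot be replaced by a smaller power, whatever the selection rule.

**Theorem 6.2.** *For every fixed $\eta\in(0,1)$ there are arbitrarily small $\delta>0$ and networks with $m<n=O(\log(1/\delta))$ with the following property. Any algorithm which starts from the zero flow and proceeds by canceling $\delta$-accurate cycles needs at least $(1/\delta)^{1-\eta}$ cancellations to reach an optimal flow.*

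Proof: Take the networks of Corollary 5.1(2), and put $\delta=1/(2n^2C)$. The costs are integers, so distinct cycle means differ by at least $1/n^2$. On the other hand, $\delta\varepsilon(\Phi)\le\delta C<1/n^2$. Every $\delta$-accurate cycle therefore has minimum mean. By the uniqueness in Theorem 5.1(3), the algorithm repeats the first $q^k\ge(1/\delta)^{1-\eta}$ iterations of (PA). □
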